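# Posterior propriety for generalized extreme value regression: A direct bound on the likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary regression with unbalanced responses, a skewed link is often preferred, and the regression coefficients are often given a flat prior. One must then check that the posterior is a probability distribution. For the generalized extreme value (GEV) link, Wang and Dey (2010) proved that it is, provided that the data contain more overlapping blocks than there are coefficients. In this paper we give a shorter, self-contained proof. Bernoulli's inequality and a linear identity show that $p$ such blocks bound the likelihood by $(1+c\|\beta\|)^{-p}$, uniformly in the shape parameter. The proof needs no latent variables, no moments of the GEV distribution and no lemma on systems of linear inequalities. A small data set shows that the number of blocks cannot be reduced.

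## 1. Introduction

When one outcome of a binary response is much rarer than the other, a symmetric response curve may fit poorly. Motivated by data on the adoption of electronic payments, Wang and Dey (2010) introduce the GEV link, whose shape parameter $\xi$ lets the data determine the skewness. Their Theorem 1 justifies a flat prior on the $k$ coefficients. It says that, with $\xi$ uniform on $[-1,1)$, the posterior is proper if the sample contains $p>k$ disjoint blocks, each satisfying a rank condition and an overlap condition.

The established route to such results uses the latent variables of Albert and Chib (1993). Chen and Shao (2001) develop it for general links. Kim, Chen and Dey (2008) treat generalized $t$-links, and Speckman, Lee and Sun (2009) treat multinomial choice models. To our knowledge, the use of blocks for heavy-tailed links goes back to Chen and Shao. Roy and Dey (2014) study propriety under the GEV link for binary and ordinal data, and Yin et al. (2020) apply the method of Chen and Shao to a Fréchet link. We know of no simpler proof of the theorem than Wang and Dey's own, although we could consult Roy and Dey (2014) only in abstract.

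That proof has four parts. The integrated likelihood is first written as the expected volume of a random polyhedron. The polyhedron is bounded by quoting Lemma 4.1 of Chen and Shao (2001). Independence of the blocks then factors the expectation into moments of order $k/p$ of maxima of GEV variables. Finally, these moments must be bounded and integrated over $\xi$, a calculation that is left to the reader.

To avoid these steps, we bound the likelihood itself. An observation lying an amount $t$ on the wrong side of zero has probability at most $1/(1+t)$, and within each block a weighted sum of these amounts is exactly a norm of the coefficient vector $\beta$. Each block therefore contributes a factor of at most $1/(1+c\|\beta\|)$, and a product of more than $k$ such factors is integrable on $\mathbb R^k$.

Related ideas appear elsewhere. That a misclassified observation drives the likelihood to zero is the classical reason why overlap gives a finite maximum likelihood estimate [Silvapulle (1981); Albert and Anderson (1984); see also Sablica, Hornik and Rusch (2026)]. Munteanu et al. (2018) compare the logistic loss with an $\ell_1$ norm by balancing the positive and negative parts of the signed linear predictors. Karakuş and Eyüpoğlu (2026) use polynomial bounds on the likelihood factors to study posterior moments. Their priors are proper and their links have tails lighter than every power, which excludes the GEV link with $\xi>0$. Our contribution is the short argument for the GEV link and the uniform bound that it yields.

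Section 2 presents a small motivating data set. Section 3 sets out the model and states the theorem. Section 4 records two by-products, and Section 5 compares the two proofs. The complete proof and the calculation for the data set are in the Appendix.

## 2. A motivating data set

Let $e_1,\ldots,e_k$ be the standard basis of $\mathbb R^k$. Form a block of $k+1$ observations, with response $0$ at each covariate vector $e_j$ and response $1$ at $e_1+\cdots+e_k$. The data set consists of $p$ copies of this block.

No coefficient vector fits a whole block well. The zeros ask for every $\beta_j$ to be negative, while the one asks for their sum to be positive. If $\beta$ moves to infinity in the negative orthant, exactly one observation per block is misclassified. When $\xi$ is near $1$, that observation has probability roughly $1/\|\beta\|$. This suggests a likelihood of order $\|\beta\|^{-p}$, and Theorem 1 shows that the decay is never slower.

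## 3. The GEV link model

We begin with notation. For $i=1,\ldots,n$, we observe independent responses $y_i\in\{0,1\}$ with covariate vectors $x_i\in\mathbb R^k$. We write $\beta\in\mathbb R^k$ for the coefficients, $\|\cdot\|$ for the Euclidean norm and $u_+=\max(u,0)$.

### 3.1. The distribution and the link

The standard GEV distribution function with shape $\xi$ is

$$
G_\xi(u)=\exp\{-(1+\xi u)_+^{-1/\xi}\}\quad(\xi\neq0),\qquad G_0(u)=\exp(-e^{-u}),
$$

where a negative power of $0$ is $+\infty$. The GEV link model sets $P(y_i=1)=1-G_\xi(-x_i'\beta)$. Its likelihood is

$$
L(\beta,\xi)=\prod_{i=1}^n L_i,\qquad
L_i=\{1-G_\xi(-x_i'\beta)\}^{y_i}\,\{G_\xi(-x_i'\beta)\}^{1-y_i}.
\tag{3.1}
$$

### 3.2. Prior and posterior distributions

Take $\pi(\beta)\propto1$ on $\mathbb R^k$ and $\pi(\xi)=1/2$ on $[-1,1)$. The posterior is proportional to $L(\beta,\xi)\pi(\xi)$, so it is proper when

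$$
0<\frac12\int_{-1}^{1}\int_{\mathbb R^k}L(\beta,\xi)\,d\beta\,d\xi<\infty .
\tag{3.2}
$$

Put $\tau_i=2y_i-1$. Given integers $0=m_0<\cdots<m_p\le n$, define the blocks $B_l=\{m_{l-1}+1,\ldots,m_l\}$, and let $X_l^*$ be the matrix with rows $\tau_ix_i'$, $i\in B_l$. The hypothesis below makes these rows linearly dependent, so full rank of $X_l^*$ necessarily means rank $k$.

The following is Theorem 1 of Wang and Dey (2010), with the same hypotheses and with the bound (3.3) added to the conclusion. It is proved in the Appendix.

**Theorem 1.** *Let $p>k$. Assume that, for each $l=1,\ldots,p$, the matrix $X_l^*$ has full rank and $\mathbf a_l'X_l^*=0$ for some vector $\mathbf a_l$ with strictly positive entries. Then there is a constant $c>0$ such that*

$$
L(\beta,\xi)\le(1+c\|\beta\|)^{-p}\qquad\text{for all }\beta\in\mathbb R^k,\ |\xi|\le1,
\tag{3.3}
$$

*and the posterior is proper.*

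## 4. Applications of the likelihood bound

### 4.1. Other priors and posterior moments

The right side of (3.3) does not involve $\xi$. Hence the posterior is proper under every proper prior for $\xi$ on $[-1,1]$. Multiplying (3.3) by $\|\beta\|^r$ and integrating also shows that the posterior expectation of $\|\beta\|^r$ is finite for $0<r<p-k$.

### 4.2. The motivating data set

Each block in Section 2 has signed rows $-e_1',\ldots,-e_k'$ and $(e_1+\cdots+e_k)'$. These span $\mathbb R^k$ and sum to zero, so the block conditions hold with $\mathbf a_l=(1,\ldots,1)'$. The Appendix shows that, for these data and the priors of Section 3.2, the posterior is improper when $p=k$. It also shows that the posterior moment of order $p-k$ is infinite when $p>k$. Thus neither $p>k$ nor $r<p-k$ can be relaxed in general.

## 5. Conclusion and discussion

This paper has derived posterior propriety for the GEV link from a pointwise bound on the likelihood. The latent variables, the random polyhedron and the factorization of its expected volume are no longer needed. Bernoulli's inequality replaces the fractional moments and gives uniformity in $\xi$ at the same time. The identity (A.2) does the work of the lemma of Chen and Shao (2001).

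Apart from positivity near $\beta=0$, the argument uses only the fact that both tails of the link are at most $1/(1+t)$. It therefore applies to other families of links with these properties. The block condition remains a sufficient condition, and we have not tried to characterize all data sets with a proper posterior.

## Appendix

### Proof of Theorem 1

Fix $\beta\in\mathbb R^k$ and $|\xi|\le1$, and put $t_i=(-\tau_ix_i'\beta)_+$.

*One observation.* For $t\ge0$, let $h_\xi(t)=(1+\xi t)_+^{1/\xi}$, with $h_0(t)=e^t$. Then $h_\xi(t)\ge1+t$. This is clear if $\xi=0$ or $h_\xi(t)=\infty$. Otherwise it is Bernoulli's inequality $(1+u)^r\ge1+ru$, valid for $u>-1$ and $r\notin(0,1)$, with $u=\xi t$ and $r=1/\xi$. Likewise $h_{-\xi}(t)\ge1+t$. Since $1-e^{-1/h}$ and $e^{-h}$ are both at most $1/h$ for $0<h\le\infty$,

$$
1-G_\xi(t)=1-e^{-1/h_\xi(t)}\le\frac1{1+t},\qquad
G_\xi(-t)=e^{-h_{-\xi}(t)}\le\frac1{1+t}.
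$$

If $t_i>0$, then $L_i$ equals $1-G_\xi(t_i)$ when $y_i=1$ and $G_\xi(-t_i)$ when $y_i=0$. If $t_i=0$, we use $L_i\le1$. In all cases,

$$
L_i\le(1+t_i)^{-1}.
\tag{A.1}
$$

*One block.* Write $\mathbf a_l=(a_i)_{i\in B_l}$, rescaled so that $0<a_i\le1$. We have $2t_i=|x_i'\beta|-\tau_ix_i'\beta$, and $\sum_{i\in B_l}a_i\tau_ix_i'=0$ by hypothesis. Hence

$$
\sum_{i\in B_l}a_it_i=\frac12\sum_{i\in B_l}a_i|x_i'\beta| .
\tag{A.2}
$$

Because $X_l^*$ has rank $k$, the right side is a norm of $\beta$. All norms on $\mathbb R^k$ are equivalent, so it is at least $c\|\beta\|$, with one constant $c>0$ serving all $p$ blocks.

*The whole sample.* Drop the factors with $i>m_p$, which are at most $1$. By (A.1), the inequality $\prod(1+t_i)\ge1+\sum a_it_i$ and (A.2),

$$
L(\beta,\xi)\le\prod_{l=1}^p\prod_{i\in B_l}\frac1{1+t_i}
\le\prod_{l=1}^p\Big(1+\sum_{i\in B_l}a_it_i\Big)^{-1}
\le(1+c\|\beta\|)^{-p}.
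$$

This is (3.3). The last function is integrable on $\mathbb R^k$ because $p>k$, so the integral in (3.2) is finite. It is positive because $L>0$ whenever $\max_i|x_i'\beta|<1$. $\square$

### Calculation for the motivating data set

This calculation is used only in Section 4.2. Let $p\ge k$ and $1/2\le\xi<1$. Consider the region where every $\beta_j\le0$ and $s=-\sum_j\beta_j\ge1$.

In this region, each response $0$ has probability $G_\xi(-\beta_j)\ge G_\xi(0)=e^{-1}$. Since $1-e^{-w}\ge w/2$ on $[0,1]$, each response $1$ has probability

$$
1-G_\xi(s)\ge\tfrac12(1+\xi s)^{-1/\xi}\ge\tfrac12(2s)^{-1/\xi}\ge\tfrac18\,s^{-1/\xi}.
$$

Thus $L(\beta,\xi)\ge(8e^k)^{-p}s^{-p/\xi}$. Also $\|\beta\|\ge s/\sqrt k$, and Lebesgue measure on the orthant gives $s$ the density $s^{k-1}/(k-1)!$. For a constant $C>0$ not depending on $\xi$, it follows that

$$
\int_{\mathbb R^k}\|\beta\|^{p-k}L(\beta,\xi)\,d\beta
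\ge C\int_1^\infty s^{p-1-p/\xi}\,ds=\frac{C\,\xi}{p(1-\xi)} .
$$

The right side is not integrable over $[1/2,1)$. This gives impropriety for $p=k$ and an infinite moment of order $p-k$ for $p>k$. $\square$
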